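# A short proof of consistency for the joint Euclidean mirror

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baum et al. (2026) represent a family of response distributions by a Euclidean surface, the joint Euclidean mirror, and prove that classical multidimensional scaling followed by interpolation estimates this surface uniformly. Their proof imports a spectral perturbation theorem and a sharp Wasserstein concentration inequality. We give a short proof that needs neither. Two matrix identities bound the error at every embedded point by a constant times the largest error in the distances. The constant does not depend on the number of points, so Chebyshev's inequality supplies all the probability that is needed. The argument also weakens the hypotheses: second moments replace sub-Gaussian tails, and with $n$ responses per distribution in $\mathbb R^q$, the number of distributions may be $o(n)$ instead of $o\{(n/\log^2 n)^{1/q}\}$. We also derive consistency of parameter recovery, and a sharper form of the original rate of convergence.

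***Keywords —*** classical multidimensional scaling, Euclidean mirror, parameter recovery, Wasserstein distance.

## 1 Introduction

A language model whose weights are hidden can still be studied through the distribution of its responses to a prompt (Helm et al., 2025). Varying a tuning parameter, such as temperature, produces a family of these distributions. Baum et al. (2026) estimate the geometry of this family from $n$ responses at each of $m$ parameter values. Their main result, Theorem 2 of that paper, states that the estimate is uniformly consistent up to a rigid motion.

The original proof controls the embedding in Frobenius norm, through a Davis–Kahan-type bound taken from the proof of Theorem 7 of Athreya et al. (2025). Using that norm to control a single point costs a factor $\sqrt m$. To absorb this factor, the distances must converge at a quantitative rate, which is obtained from the concentration theorem of Fournier and Guillin (2015).

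In this note, we read the error at each point directly from the eigenvector equation. The true and estimated eigenspaces are never compared, and the factor $\sqrt m$ does not arise. It is then enough that the largest distance error tends to zero, at any rate. Both imported theorems drop out, and the remaining tools are Chebyshev's inequality, Weyl's inequality and the singular value decomposition.

Sections 2 and 3 recall the model and the estimators. Section 4 states the results, Section 5 illustrates the role of the moment condition, and Section 6 concludes. The complete proof of the main theorem occupies Sections A.1–A.3. Sections A.4 and A.5 derive the other results of Baum et al. (2026).

## 2 Background and setup

Let $\mathcal F=\{F_x:x\in\mathcal X\}$ be a family of distributions on $\mathbb R^q$, indexed by $\mathcal X\subset\mathbb R^d$ and equipped with a metric $\mathcal D$.

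**Definition 1** (Joint Euclidean mirror; Baum et al., 2026). A *mirror* is a continuous map $f:\mathcal X\to\mathbb R^c$ with
$$\|f(x)-f(x')\|=\mathcal D(F_x,F_{x'})\qquad\text{for all }x,x'\in\mathcal X .$$
When such a map exists, $(\mathcal F,\mathcal D)$ is called *exactly Euclidean $c$-realizable*.

We assume realizability throughout and fix a mirror $f$. Composing $f$ with a rigid motion gives another mirror. As in the original theory, $\mathcal D$ is the Wasserstein distance $W_1$, the infimum of $\mathbb E\|Y-Y'\|$ over couplings of the two distributions.

For a matrix $A$, we write $\|A\|$ for the operator norm and $\|A\|_{2\to\infty}$ for the largest Euclidean norm of a row, so that $\|AB\|_{2\to\infty}\le\|A\|_{2\to\infty}\|B\|$. Eigenvalues of symmetric matrices are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Weyl's inequality states that $|\lambda_k(B+E)-\lambda_k(B)|\le\|E\|$.

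Several perturbation bounds are close to ours. Arias-Castro et al. (2020) bound the root-mean-square error of classical scaling through a Procrustes theorem, and Acharyya et al. (2025) bound the operator-norm error of response-based embeddings. Passing directly from either bound to a single point again loses $\sqrt m$. Row-wise bounds are available through Procrustes decompositions of eigenvector matrices: see Cape et al. (2019) and, for classical scaling with independent noise, Vishwanath and Arias-Castro (2025).

Our device comes instead from factor analysis, where estimated factors are compared with a data-dependent linear image of the true ones (Bai and Ng, 2002; Fan et al., 2013). The two identities in (3) below are analogues of equations (7) and (9) of Bai and Ng (2020). Replacing a nearly orthogonal matrix by its polar factor is standard, and is used by Arias-Castro et al. (2020). Bounding $W_1$ by rounding to a finite set is also standard (see, for example, Boissard, 2011). The contribution here is to show that these elementary steps suffice for the mirror theorem.

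## 3 Methodology

We study the estimators of Baum et al. (2026) without modification. At each of $x_1,\dots,x_m\in\mathcal X$, we observe $n$ independent draws from $F_{x_i}$, with empirical distribution $\hat F_{x_i}$.

**Distances.** Define
$$\Delta_{ij}=W_1(F_{x_i},F_{x_j}),\qquad \hat\Delta_{ij}=W_1(\hat F_{x_i},\hat F_{x_j}),\qquad \delta=\max_{i,j}|\hat\Delta_{ij}-\Delta_{ij}| .$$

**Embedding.** Let $H=I-\mathbf 1\mathbf 1^\top/m$, and set
$$B=-\tfrac12H\Delta^{\odot2}H,\qquad \hat B=-\tfrac12H\hat\Delta^{\odot2}H,$$
where the squares are entrywise. Let the diagonal matrix $\Lambda$ contain the $c$ largest eigenvalues of $\hat B$, and let the columns of $U$ be corresponding orthonormal eigenvectors. Classical multidimensional scaling returns
$$\hat\Psi=\mathrm{CMDS}_c(\hat\Delta)=U\Lambda^{1/2},$$
with any negative eigenvalue replaced by zero. We denote the rows of $\hat\Psi$ by $\hat\psi_1,\dots,\hat\psi_m$.

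**Interpolation.** Let $\mathcal X_m\subset\mathcal X$ be the convex hull of $x_1,\dots,x_m$, and let $h_m$ be the largest diameter of a simplex in their Delaunay triangulation. The estimated mirror is
$$\hat f_{m,n}(x)=\sum_{i=1}^m w_i(x)\hat\psi_i,\qquad x\in\mathcal X_m, \tag{1}$$
where the $w_i(x)$ are the barycentric coordinates of $x$ in a simplex containing it. These weights are nonnegative, sum to one, and vanish when $\|x_i-x\|>h_m$.

### 3.1 Parameter recovery

Given a further sample of size $n$ from $F_{x^*}$, with $x^*$ unknown, embed all $m+1$ samples together. Form $\hat f_{m,n}$ from the first $m$ rows as in (1). The estimate $\hat x_{m,n}$ is any minimizer of $\|\hat f_{m,n}(s)-\hat\psi_{m+1}\|$ over $s\in\mathcal X_m$.

## 4 Theoretical results

All limits are taken as $n\to\infty$, with $m=m(n)\to\infty$. Assumptions and theorems are numbered to match Baum et al. (2026). We begin with the distances.

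**Assumption 1.** We have $m=o(n)$, and there is $M>0$ with $\int\|y\|^2\,dF(y)\le M$ for all $F\in\mathcal F$.

This is weaker than the conditions used in the original analysis, which appear in its Assumption 1 and Proposition 1:
$$q>2,\qquad m\Big(\frac{\log^2n}{n}\Big)^{1/q}\to0,\qquad \sup_{F\in\mathcal F}\int e^{\gamma\|y\|^2}dF(y)<\infty\ \text{ for some }\gamma>0. \tag{2}$$

**Proposition 1.** *Under Assumption 1, $\delta\to0$ in probability.*

*Proof.* See Section A.1. ∎

The remaining five assumptions are those of the original paper. The first two keep the configuration bounded and nondegenerate.

**Assumption 2.** The diameter of $(\mathcal F,\mathcal D)$ is at most $D<\infty$.

**Assumption 3.** There is $\kappa>0$ such that $\lambda_c(B)\ge\kappa m$ for all large $m$.

The central step is the following deterministic bound.

**Theorem 1.** *Let the rows of $X\in\mathbb R^{m\times c}$ sum to zero and have pairwise distances $\Delta_{ij}\le D$, and suppose that $\lambda_c(B)\ge\kappa m>0$. Let $\hat\Delta$ be any symmetric matrix whose error satisfies $\delta\le\kappa/(12D)$. Then there is an orthogonal matrix $Q$ such that*
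$$\|\hat\Psi-XQ\|_{2\to\infty}\le\frac{21D^2}{\kappa}\,\delta .$$

*Proof.* See Section A.2. ∎

The last three assumptions allow us to pass from the observed parameters to the whole surface.

**Assumption 4.** The mirror $f$ is $L$-Lipschitz.

**Assumption 5.** The set $\mathcal X$ is bounded.

**Assumption 6.** The hulls $\mathcal X_m$ converge to $\mathcal X$, and $h_m\to0$.

**Theorem 2** (Main theorem). *Under Assumptions 1–6, there are mirrors $f_{m,n}$, each a data-dependent rigid motion of $f$, such that for every $\varepsilon>0$,*
$$\mathbb P\Big\{\sup_{x\in\mathcal X_m}\|\hat f_{m,n}(x)-f_{m,n}(x)\|>\varepsilon\Big\}\to0 .$$

*Proof.* See Section A.3. ∎

For parameter recovery, Baum et al. (2026) take $c=d$ and require $f:\mathbb R^d\to\mathbb R^d$ to be invertible and differentiable, with the singular values of its Jacobian bounded below on $\mathcal X$. Continuity and injectivity are enough.

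**Theorem 3.** *Suppose that Assumptions 1–6 hold and that $f$ extends to a continuous injective map on the closure of $\mathcal X$. If $x^*$ is fixed and lies in $\mathcal X_m$ for all large $m$, then $\hat x_{m,n}\to x^*$ in probability.*

*Proof.* See Section A.4. ∎

None of these results uses a rate of convergence. For completeness, we also recover the rates in the original paper. An event holds *with overwhelming probability* if it fails with probability $O(n^{-\alpha})$ for every $\alpha>0$.

**Proposition 2.** *Under (2), there is a constant $K$ such that $\delta\le Kn^{-1/q}$ with overwhelming probability. If Assumptions 2 and 3 also hold and $\Psi=\mathrm{CMDS}_c(\Delta)$, then with overwhelming probability there is an orthogonal matrix $W$ such that*
$$\|\Psi-\hat\Psi W\|_{2\to\infty}\le \frac{21D^2K}{\kappa}\,n^{-1/q}.$$

*Proof.* See Section A.5. ∎

Since $\|\hat\Delta-\Delta\|_F\le m\delta$, the first statement implies Proposition 1 of Baum et al. (2026). The second improves their Theorem 1 by a factor $m^{1/2}\log^{2/q}n$.

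## 5 Illustrative example

The original theorems inherit the moment condition in (2) from the proposition on which they rest, without restating it. The following example shows that some such condition is necessary.

Let $\mathcal X=[0,1]$, and let $F_x$ be the law of $(x+\xi,0,0)$, where $\mathbb P(\xi>t)=t^{-1.01}$ for $t\ge1$. Then $f(x)=x$ is a mirror. Take independent samples at $m=\lfloor n^{1/4}\rfloor$ equally spaced parameters. Assumptions 2–6 and the growth condition in (2) all hold.

Because $mn\,\mathbb P(\xi>n^{6/5})\to\infty$, with probability tending to one some sample $i$ has a first-coordinate mean above $n^{1/5}$. The mean of the first sample is bounded in probability, so $\hat\Delta_{1i}\ge n^{1/5}/2$ with probability tending to one. Testing $\hat B$ on $(e_1-e_i)/\sqrt2$ then gives
$$\sum_j\hat\psi_j^2=\lambda_1(\hat B)\ge\tfrac12\hat\Delta_{1i}^2\ge n^{2/5}/8\gg m .$$
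The $\hat\psi_j$ sum to zero, so the diameter of the range of $\hat f_{m,n}$ diverges. Every mirror has a range of diameter one, so the estimator is inconsistent.

## 6 Discussion

Consistency of the estimated mirror reduces to consistency of the largest distance error. The Wasserstein distance enters Theorems 2 and 3 only through Proposition 1. Both theorems therefore hold for any realizable metric and any symmetric distance estimator for which $\delta\to0$ in probability, with the unlabeled sample included in the case of Theorem 3. In particular, $\|\hat\Delta-\Delta\|_F$ need not tend to zero, and samples at different parameters need not be independent. The argument does rely on exact realizability and on the eigenvalue bound in Assumption 3.

## A Proofs of theoretical results

### A.1 Proof of Proposition 1

Fix $t>0$. Choose a finite set $G\subset\mathbb R^q$ that contains $0$ and comes within $t$ of every point of the ball $\{\|y\|\le M/t\}$. Partition $\mathbb R^q$ into nearest-point cells $C_z$, $z\in G$, and let $r(y)=\operatorname{dist}(y,G)\le\|y\|$. Inside the ball $r\le t$, and outside it $r(y)\le t\|y\|^2/M$. Hence $\int r\,dF\le2t$ for every $F\in\mathcal F$.

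Let $\hat F$ be the empirical distribution of $n$ draws from $F$, and put $\nu=\hat F-F$. Round both measures to $G$, and then move the unmatched mass through the origin. This gives
$$W_1(\hat F,F)\le\int r\,d\hat F+\int r\,dF+\sum_{z\in G}\|z\|\,|\nu(C_z)|\le4t+T,$$
where
$$T=\Big|\int r\,d\nu\Big|+\sum_{z\in G}\|z\|\,|\nu(C_z)| .$$
The quantities $\int r\,d\nu$ and $\nu(C_z)$ are centered sample means, with variances at most $M/n$ and $1/n$ respectively. Thus $\mathbb ET^2\le K_t/n$, where $K_t=(\sqrt M+\sum_{z\in G}\|z\|)^2$ does not depend on $F$.

The triangle inequality gives $\delta\le2\max_iW_1(\hat F_{x_i},F_{x_i})$. By Chebyshev's inequality and a union bound,
$$\mathbb P(\delta>10t)\le\frac{K_t}{t^2}\cdot\frac mn\to0 .\qquad∎$$

### A.2 Proof of Theorem 1

The rows of $X$ are centered, so each has norm at most $D$, and expanding the squared distances gives $B=XX^\top$. Taking the trace shows that $\kappa\le D^2$, and hence $\delta\le D$ and $|\hat\Delta_{ij}^2-\Delta_{ij}^2|\le3D\delta$. Multiplication by $H$ at most doubles the largest absolute entry of a matrix. Therefore
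$$\hat B=XX^\top+E,\qquad |E_{ij}|\le\eta:=6D\delta\le\kappa/2 .$$
In particular, $\|E\|\le m\eta$ and $\|E\|_{2\to\infty}\le\sqrt m\,\eta$. Weyl's inequality gives $\lambda_c(\hat B)\ge\kappa m/2$.

Set $Z=U\Lambda^{-1/2}$ and $A=X^\top Z\in\mathbb R^{c\times c}$. Then $\|Z\|^2\le2/(\kappa m)$, and the eigenvector equation $\hat BU=U\Lambda$ yields
$$\hat\Psi=\hat BZ=XA+EZ,\qquad I=Z^\top\hat BZ=A^\top A+Z^\top EZ. \tag{3}$$

By the second identity, each singular value $s$ of $A$ satisfies
$$|s-1|\le|s^2-1|\le\|E\|\|Z\|^2\le2\eta/\kappa .$$
Replacing the singular values of $A$ by ones therefore gives an orthogonal matrix $Q$ with $\|A-Q\|\le2\eta/\kappa$.

By the first identity, $\hat\Psi-XQ=X(A-Q)+EZ$. Using $\kappa\le D^2$ once more,
$$\|\hat\Psi-XQ\|_{2\to\infty}\le\frac{2D\eta}{\kappa}+\eta\sqrt{\frac2\kappa}\le\frac{(2+\sqrt2)D\eta}{\kappa}\le\frac{21D^2}{\kappa}\,\delta .\qquad∎$$

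### A.3 Proof of Theorem 2

Let $X$ have rows $f(x_i)-\bar f$, where $\bar f=m^{-1}\sum_if(x_i)$. For large $m$, take $Q$ from Theorem 1 on the event $\delta\le\kappa/(12D)$. Otherwise take $Q=I$. Then $f_{m,n}=Q^\top(f-\bar f)$ is an $L$-Lipschitz mirror. On that event, every $x\in\mathcal X_m$ satisfies
$$
\begin{aligned}
\|\hat f_{m,n}(x)-f_{m,n}(x)\|&\le\sum_iw_i(x)\big\{\|\hat\psi_i-f_{m,n}(x_i)\|+L\|x_i-x\|\big\}\\
&\le\frac{21D^2}{\kappa}\,\delta+Lh_m .
\end{aligned}\tag{4}
$$
Since $h_m\to0$, and $\delta\to0$ in probability by Proposition 1, the theorem follows. ∎

### A.4 Proof of Theorem 3

The eigenvalue
$$\lambda_c(B)=\min_{\|u\|=1,\ b\in\mathbb R}\ \sum_i\{u^\top f(x_i)-b\}^2$$
cannot decrease when the point $x_{m+1}=x^*$ is added. The enlarged configuration thus satisfies Assumption 3 with $\kappa/2$ in place of $\kappa$.

Apply Proposition 1 and Theorem 1 to the $m+1$ samples, and interpolate the first $m$ rows as in (4). This gives a rigid motion $g$ of $f$ for which
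$$\rho:=\|\hat\psi_{m+1}-g(x^*)\|+\sup_{x\in\mathcal X_m}\|\hat f_{m,n}(x)-g(x)\|\to0$$
in probability. Write $\hat x=\hat x_{m,n}$. Its minimizing property gives
$$
\begin{aligned}
\|f(\hat x)-f(x^*)\|=\|g(\hat x)-g(x^*)\|&\le\|\hat f_{m,n}(\hat x)-\hat\psi_{m+1}\|+\rho\\
&\le\|\hat f_{m,n}(x^*)-\hat\psi_{m+1}\|+\rho\le2\rho .
\end{aligned}
$$
On the compact set $\{s\in\overline{\mathcal X}:\|s-x^*\|\ge\varepsilon\}$, the function $\|f(s)-f(x^*)\|$ is continuous and positive, so it is at least some $b_\varepsilon>0$. Hence $\mathbb P(\|\hat x-x^*\|\ge\varepsilon)\le\mathbb P(2\rho\ge b_\varepsilon)\to0$. ∎

### A.5 Proof of Proposition 2

The second statement follows from the first by Theorem 1, with $X=\Psi$ and $W=Q^\top$. For the first, recall that $\delta\le2\max_iW_1(\hat F_{x_i},F_{x_i})$ and $m=o(n)$. It is therefore enough to show that $W_1(\hat F,F)\lesssim n^{-1/q}$ with overwhelming probability, uniformly over $F\in\mathcal F$. Here $\lesssim$ hides constants that depend only on $q$, $\gamma$ and the moment bound in (2).

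This estimate is well known, and we include the usual dyadic argument (Dudley, 1969; Fournier and Guillin, 2015; Kloeckner, 2018; Weed and Bach, 2019). It uses two classical facts.

- *Kantorovich–Rubinstein duality.* $W_1(\hat F,F)$ is the supremum of $\int\varphi\,d(\hat F-F)$ over 1-Lipschitz functions $\varphi$ with $\varphi(0)=0$.
- *McDiarmid's (1989) inequality.* If a function $V$ of $n$ independent variables changes by at most $b$ when any one of them changes, then $\mathbb P(V>\mathbb EV+t)\le\exp\{-2t^2/(nb^2)\}$ for $t>0$.

**The mean.** Let $\pi_k(y)=2^{-k}\lfloor2^ky\rfloor$, coordinatewise. For $z\in2^{-k}\mathbb Z^q$, let $p_z$ and $\hat p_z$ be the masses of the cube $\pi_k^{-1}(z)$ under $F$ and $\hat F$. Put $S_k=\sum_z(1+\|z\|)|\hat p_z-p_z|$. Since $\mathbb E|\hat p_z-p_z|\le\sqrt{p_z/n}$, the Cauchy–Schwarz inequality gives
$$\mathbb ES_k\le n^{-1/2}\Big\{\sum_z(1+\|z\|)^2e^{-\|z\|}\Big\}^{1/2}\Big\{\sum_ze^{\|z\|}p_z\Big\}^{1/2}\lesssim n^{-1/2}2^{kq/2}.$$
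Indeed, each half-open unit cube contains $2^{kq}$ grid points, and the last sum is at most $e^{\sqrt q}\int e^{\|y\|}dF\lesssim1$.

For a test function $\varphi$ in the duality formula, write
$$\varphi=\varphi\circ\pi_0+\sum_{k=1}^{\ell}(\varphi\circ\pi_k-\varphi\circ\pi_{k-1})+(\varphi-\varphi\circ\pi_\ell).$$
The first term equals $\varphi(z)$ on $\pi_0^{-1}(z)$, and $|\varphi(z)|\le\|z\|$. The $k$th difference is constant on the cubes of level $k$ and bounded by $\sqrt q\,2^{-k}$. The remainder is bounded by $\sqrt q\,2^{-\ell}$. Taking $\ell=\lfloor q^{-1}\log_2n\rfloor$ and using $q>2$, we obtain
$$\mathbb EW_1(\hat F,F)\lesssim2^{-\ell}+\sum_{k=0}^\ell2^{-k}\,\mathbb ES_k\lesssim2^{-\ell}+n^{-1/2}2^{\ell(q/2-1)}\lesssim n^{-1/q}.$$

**The deviation.** Project each observation onto the ball $\{\|y\|\le\log n\}$, and let $V$ be the $W_1$ distance from the resulting empirical measure to $F$. A draw $Y$ moves by $(\|Y\|-\log n)_+\le e^{\|Y\|}/n$, so $\mathbb EV\lesssim n^{-1/q}$. Changing one observation changes $V$ by at most $2\log n/n$. McDiarmid's inequality and the moment bound give, respectively,
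$$\mathbb P(V>\mathbb EV+n^{-1/q})\le\exp\Big(-\frac{n^{1-2/q}}{2\log^2n}\Big),\qquad \mathbb P\{V\ne W_1(\hat F,F)\}\lesssim ne^{-\gamma\log^2n}.$$
Both bounds are $O(n^{-\alpha})$ for every $\alpha>0$. ∎
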